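\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\GL}[2]{\operatorname{GL}({#1},{#2})}
\newcommand{\SL}[2]{\operatorname{SL}({#1},{#2})}
\newcommand{\EL}[2]{\operatorname{E}({#1},{#2})}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Matrix reduction over the integers and other rings]{The asymptotic complexity of matrix reduction over the integers and other rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take an $n \times n$ matrix of determinant $1$ and count the row additions needed to turn it into the identity matrix. Over an infinite field the worst case is about $n^2$, and over a fixed field of $q$ elements it is asymptotically $\tfrac{n^2}{\log_q n}$.

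Over the integers one cannot divide by a pivot. Carter and Keller proved that for $n \geqslant 3$ it is nevertheless enough to use $\tfrac12(3n^2-n)+36$ additions, however large the entries are.

We show that for $n\geqslant 3$ the worst case over the integers lies between $n^2$ and $n^2+O(n)$. Moreover, for each $\alpha>0$, all but an $\alpha$ proportion of the matrices in $\SL{n}{\Z}$, ordered by norm, need between $n^2$ and $n^2+2\log_2 n+O_\alpha(1)$ additions. We also treat the group generated by the elementary matrices over any fixed non-zero commutative Noetherian ring $R$ of finite Krull dimension. If $R$ is finite, the worst case is asymptotically $\tfrac{n^2}{\log_{|R|}n}$. Otherwise it is either $n^2+O(n)$, or infinite for all large $n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an $n\times n$ matrix over a commutative ring $R$. A \emph{row addition} adds a multiple of one row of $A$ to another row, and we call the matrix which performs it \emph{elementary}. The matrices which can be reduced to the identity by row additions form a group $\EL{n}{R}$, which equals $\SL{n}{R}$ when $R$ is a field or $\Z$. For $A\in\EL{n}{R}$ we write $\ell(A)$ for the least number of additions needed. Equivalently, $\ell(A)$ is the least number of elementary matrices with product $A$. We are interested in the supremum $w_n(R)$ of $\ell(A)$, which is known as the \emph{elementary width}.

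Over fields the asymptotics are known. If the field is infinite, then Gauss-Jordan elimination and a count of parameters show that the answer is about $n^2$. For a fixed field of $q$ elements, the striped elimination algorithm of Andr\'en, Hellstr\"om and Markstr\"om~\cite{AHM} uses only $(1+o(1))\tfrac{n^2}{\log_q n}$ operations, and Christofides~\cite{Chr} proved that almost all matrices need asymptotically this many.

Over the integers it is not even clear that $w_n(\Z)$ is finite. The number of steps of the Euclidean algorithm depends on the entries, and indeed $w_2(\Z)=\infty$. The bounded generation theorem of Carter and Keller~\cite{CK1,CK2} says that
\begin{equation}\label{CK}
w_n(\Z)\leqslant \tfrac12(3n^2-n)+36 \qquad \text{for } n\geqslant 3.
\end{equation}
The leading term $\tfrac32n^2$ also appears in their bound for rings of algebraic integers, in the bound of Nica~\cite{Nica} for $\mathbb{F}_q[x]$, and in the usual bound for semilocal rings (see the account in~\cite{KPV}). As far as we know, it has not been improved for $\Z$. The extra $\tfrac12 n^2$ is the price of creating pivots. A column of $m$ coprime integers may have no $m-1$ coprime entries, so the standard method spends about $m$ additions on making an entry equal to $1$ before it eliminates anything.

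Our first result is that all the pivots together can be had for $O(n)$ additions. This determines the width in the Carter--Keller theorem up to a linear error.

\begin{theorem}\label{worst}
There is an absolute constant $C$ such that for every $n\geqslant 3$,
\[ n^2\leqslant w_n(\Z)\leqslant n^2+Cn.\]
\end{theorem}

For most matrices we can be much more precise. Let $\Omega_T$ be the set of matrices in $\SL{n}{\Z}$ of Frobenius norm at most $T$. The \emph{proportion} of a set $S\subseteq\SL{n}{\Z}$ is $\limsup_{T\to\infty}|S\cap\Omega_T|/|\Omega_T|$.

\begin{theorem}\label{typical}
For every $0<\alpha<1$ there is a constant $C_\alpha$ such that the following hold for every $n\geqslant 3$.
\begin{itemize}
\item[(a)] The matrices $A\in\SL{n}{\Z}$ with $\ell(A)<n^2$ have proportion $0$.
\item[(b)] The matrices $A\in\SL{n}{\Z}$ with $\ell(A)>n^2+2\log_2n+C_\alpha$ have proportion at most $\alpha$.
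\end{itemize}
\end{theorem}

The upper bound in Theorem~\ref{worst} comes from an elimination procedure which works over a large class of rings.

\begin{theorem}\label{reduction}
There is an absolute constant $C$ with the following property. Let $R$ be a commutative Noetherian ring of finite Krull dimension $d$, and let $n\geqslant d+2$. Then every $A\in\GL{n}{R}$ can be written as
\[ A=P\,\diag(I_{n-d-1},A')\,Q,\]
where $A'\in\GL{d+1}{R}$, and $P,Q$ are products of at most $n^2+C(d+1)n$ elementary matrices in total. The positions of the off-diagonal entries of these elementary matrices depend only on $n$ and $d$.
\end{theorem}

As a consequence, the two growth rates which occur for fields are the only finite ones which occur for such rings.

\begin{theorem}\label{rings}
Let $R$ be a fixed non-zero commutative Noetherian ring of finite Krull dimension $d$.
\begin{itemize}
\item[(a)] If $R$ is finite with $q$ elements, then $w_n(R)=(1+o(1))\tfrac{n^2}{\log_q n}$.
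\item[(b)] If $R$ is infinite, then either $w_n(R)=\infty$ for all $n\geqslant d+3$, or
\[ n^2-1\leqslant w_n(R)\leqslant n^2+O_R(n)\]
for all sufficiently large $n$.
\end{itemize}
\end{theorem}

The second alternative in (b) holds for the ring of integers of every number field by~\cite{CK1}, and for $\mathbb{F}_q[x]$ by~\cite{Nica}. The first holds for $\mathbb{C}[x]$, by a theorem of van der Kallen~\cite{vdK}.

Little is lost by counting only additions. By the rules in~\cite[Section~2]{Chr}, interchanges of rows and multiplications by units can be collected into one monomial matrix, and a monomial matrix of determinant $1$ is a product of $O(n)$ elementary matrices. As in~\eqref{CK}, we put no bound on the size of the multipliers. We do not know the true order of $w_n(\Z)-n^2$, nor whether the logarithm in Theorem~\ref{typical} is needed.

Our procedure eliminates a constant fraction of the columns at a time. Reductions of $\SL{n}{\Z}$ by large blocks were used by Dennis and Vaserstein~\cite{DV} and by Kassabov~\cite{Kas}, who count triangular or block factors. When single additions are counted, the block from which $r$ pivots are made must have only $r+O(1)$ rows, and it must be produced cheaply. In Section~2 we show how to do this. In Section~3 we prove Theorems~\ref{reduction} and~\ref{rings}, and in Section~4 we prove Theorems~\ref{worst} and~\ref{typical}.

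\section{Pivoting by short products of elementary matrices}

We write $E_{ij}(\lambda)$ for the elementary matrix which adds $\lambda$ times row $i$ to row $j$, and we allow $\lambda=0$. A \emph{word} of length $k$ is a product
\[ W(t)=E_{i_1j_1}(t_1)\cdots E_{i_kj_k}(t_k)\]
in distinct indeterminates $t_1,\ldots,t_k$. For a matrix $X$ and a set $J$ of row indices, $X_J$ denotes the submatrix formed by the rows in $J$.

Given an $m\times r$ matrix $X$ with a left inverse, we want to gather its rank into a few prescribed rows. The rows which form a basis modulo one prime need not do so modulo another. We therefore first find a single short word which works over every field, and then choose its entries for all primes at once.

A \emph{superconcentrator} of order $r$ is a directed acyclic graph with $r$ inputs and $r$ outputs, in which every set of inputs can be joined to every set of outputs of the same size by vertex-disjoint paths. Valiant~\cite{Val} proved that there is an absolute constant $K$ such that for every $r$ there is one with at most $Kr$ vertices and at most $Kr$ edges. By attaching new inputs and outputs, we may assume that no edge enters an input, leaves an output, or joins an input to an output. We may also assume that $K\geqslant4$ is an integer. This $K$ is fixed from now on.

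Over fields, switching networks were used to bring independent rows into position by Wiedemann~\cite{Wie}, and sparse expanding graphs by Cheung, Kwok and Lau~\cite{CKL}. We need a version which uses no extra rows. For this we borrow rows as workspace and later cancel their contribution, in the manner of Ben-Or and Cleve~\cite{BC}.

\begin{lemma}\label{network}
Let $m\geqslant Kr$ with $r\geqslant 1$, and let $J\subseteq\{1,\ldots,m\}$ have size $r$. There is a word $W(t)$ of length at most $4Km$ with the following property. For every field $\mathbb{F}$ and every $m\times r$ matrix $X$ of rank $r$ over $\mathbb{F}$, the polynomial $\det (W(t)X)_J$ is non-zero.
\end{lemma}

\begin{proof}
Let $S$ be a set of $r$ rows disjoint from $J$. Take a superconcentrator of order $r$. Identify its inputs with $S$, its outputs with $J$, and its internal vertices with distinct rows outside $S\cup J$. Give each edge a weight in $\mathbb{F}$. To \emph{apply} an edge is to add its weight times its tail to its head. Consider the following steps.
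\begin{enumerate}
\item Apply all edges which do not end at an output, in a topological order of their tails.
\item Apply all edges which end at an output.
\item Undo the additions of step (1).
\end{enumerate}
These steps leave the rows outside $J$ unchanged. To an output $j$ they add $\pi(u,j)$ times row $u$ for each input or internal vertex $u$, where $\pi(u,j)$ is the sum, over all paths from $u$ to $j$, of the product of the weights on the path.

Now repeat the three steps, omitting the edges which leave an input and changing the signs in step (2). This cancels exactly the terms in which $u$ is internal. We have used at most $4Kr$ additions, in positions which do not depend on the weights.

Suppose that $S'\subseteq S$ and $J'\subseteq J$ have the same size. Put weight $1$ on the edges of a family of disjoint paths from $S'$ to $J'$, and weight $0$ elsewhere. The total effect is then to add the rows of $S'$ to the rows of $J'$ according to some bijection.

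Cover the complement of $J$ by at most $m/r$ sets $S_1,S_2,\ldots$ of size $r$, each disjoint from $J$, and carry out the above additions for each set in turn. Replacing every multiplier by its own indeterminate gives a word $W(t)$ of length at most $4Km$.

Given $X$, let $J_0\subseteq J$ index a basis of the row space of $X_J$. Extend it to a basis of $\mathbb{F}^r$ by a set $S'$ of rows outside $J$. Then $|S'|=|J\setminus J_0|$. Partition $S'$ into sets $S_i'\subseteq S_i$, and partition $J\setminus J_0$ into sets of the same sizes. We see that for some value of $t$ the word adds the rows of $S'$ bijectively to those of $J\setminus J_0$. The latter were in the span of the rows of $J_0$, so the new rows in $J$ span $\mathbb{F}^r$. Hence the determinant is non-zero at this value of $t$.
\end{proof}

To pass from fields to rings we use the following form of prime avoidance.

\begin{lemma}\label{avoid}
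Let $\fp_1,\ldots,\fp_s$ be distinct prime ideals of a commutative ring $R$. For each $i$, let $f_i\in R[t_1,\ldots,t_k]$ have degree at most $1$ in $t_1$ and be non-zero modulo $\fp_i$. Then there is an $a\in R$ such that $f_i(a,t_2,\ldots,t_k)$ is non-zero modulo $\fp_i$ for every $i$.
\end{lemma}

\begin{proof}
Choose a monomial in $t_2,\ldots,t_k$ whose coefficient $b_i+c_it_1$ in $f_i$ is non-zero modulo $\fp_i$. It is enough to arrange that $b_i+c_ia\notin\fp_i$ for every $i$. Order the primes so that none is contained in a later one. Suppose that $a$ works for $\fp_1,\ldots,\fp_{i-1}$ but not for $\fp_i$. Then $c_i\notin\fp_i$. There is an $x\notin\fp_i$ which lies in all the earlier primes, and $a+x$ works for $\fp_1,\ldots,\fp_i$.
\end{proof}

Lemma~\ref{avoid} protects only finitely many primes, and each of the many substitutions we have to make may lower the rank at the others. The next proof shows that the total loss can still be kept to at most $d$. The induction on heights follows the general position method of Eisenbud and Evans~\cite{EE}.

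\begin{proposition}\label{pivot}
Let $R$ be a commutative Noetherian ring of Krull dimension $d$, let $m>K(d+1)$, and put $r=\lfloor m/K\rfloor$. Let $X$ be an $m\times r$ matrix over $R$ with a left inverse. Using at most $(4K+d)m$ row additions, in positions depending only on $m$ and $d$, we can arrange that the rows $r+1,\ldots,2r+d$ form a matrix with a left inverse.
\end{proposition}

\begin{proof}
Note that $2r+d\leqslant m$. Let $N$ be a matrix with $r$ columns over a polynomial ring $R[t]$. For a prime $\fp$ of $R$, define the \emph{defect} $\delta(\fp)$ of $N$ to be $r$ minus its rank over the field of fractions of $(R/\fp)[t]$. Call $\fp$ \emph{critical} if $\delta(\fp')<\delta(\fp)$ for every prime $\fp'\subsetneq\fp$. In particular, minimal primes are critical.

There are only finitely many critical primes. Indeed, $\delta(\fp)\geqslant j$ if and only if $\fp$ contains the ideal $\mathfrak{a}_j$ generated by the coefficients of all minors of size $r-j+1$, where $\mathfrak{a}_0=0$. A critical prime of defect $j$ is therefore minimal over $\mathfrak{a}_j$, and $R$ is Noetherian.

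Let $J=\{r+1,\ldots,2r\}$, take the word of Lemma~\ref{network}, and put $N=(W(t)X)_J$. Since $X$ has rank $r$ modulo every prime, $N$ has defect $0$ everywhere. Each variable $t_i$ occurs in just one elementary factor, so
\begin{equation}\label{rankone}
N=N_0+t_i\,uv^{\mathsf T},
\end{equation}
where the matrix $N_0$ and the vectors $u,v$ do not involve $t_i$. This remains true after other variables have been given values. It follows that every minor has degree at most $1$ in $t_i$, and that giving $t_i$ a value raises the defect by at most $1$ at every prime.

We give values in $R$ to the variables one at a time, preserving the condition
\begin{equation}\label{height}
\delta(\fp)\leqslant\hgt\fp \qquad\text{for every prime }\fp,
\end{equation}
where $\hgt\fp$ is the height of $\fp$. For each prime which is currently critical, choose a minor of the largest size which is non-zero modulo that prime. (The minor of size $0$ is $1$.) By Lemma~\ref{avoid} we can give the next variable a value which keeps each of these minors non-zero modulo its prime. The defect is then unchanged at those primes. If $\fp$ was not critical, there was a $\fp'\subsetneq\fp$ with
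\[\delta(\fp)\leqslant\delta(\fp')\leqslant\hgt\fp'\leqslant\hgt\fp-1,\]
so an increase by $1$ is harmless. Thus~\eqref{height} is preserved. When all variables have values, we apply the resulting additions and again call the matrix $X$.

We now enlarge $J$ one row at a time. We claim that after $i$ rows have been added, we can make the defect of $X_J$ satisfy
\begin{equation}\label{height2}
\delta(\fp)\leqslant\max\{0,\hgt\fp-i\} \qquad\text{for every prime }\fp.
\end{equation}
For $i=0$ this is~\eqref{height}. Suppose that it holds for some $i<d$. Let $x_1,\ldots,x_m$ be the rows of $X$, let $j=2r+i+1$, and consider
\[ y=x_j+\sum_{l\neq j}t_lx_l.\]
Let $\fp$ be a critical prime of positive defect for $X_J$. Over the field of fractions of $R/\fp$, some row of $X$ is outside the span of the rows in $J$. So appending $y$ to $X_J$ gives a minor of size $r-\delta(\fp)+1$ which is non-zero modulo $\fp$, and this minor is an affine function of the $t_l$.

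By repeated use of Lemma~\ref{avoid}, choose values of the $t_l$ which keep all these minors non-zero modulo their primes. Replace row $j$ by $y$, using $m-1$ additions, and put $j$ into $J$. The old rows in $J$ have not changed, so the defect increases nowhere. It decreases at every critical prime of positive defect. At a non-critical prime, \eqref{height2} applied to a smaller prime already gave $\delta(\fp)\leqslant\max\{0,\hgt\fp-i-1\}$. This proves~\eqref{height2} for $i+1$.

When $i=d$, the defect is $0$ at every prime. So the $r\times r$ minors of $X_J$ generate the unit ideal, and the corresponding combination of adjugate matrices is a left inverse of $X_J$.
\end{proof}

\section{Proofs of Theorems~\ref{reduction} and~\ref{rings}}

We will use both row and column additions. These multiply the matrix by elementary matrices on the left and on the right, so a reduction of $A$ to the identity by $k$ additions of the two kinds shows that $\ell(A)\leqslant k$.

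The basic step is the following. Let $B\in\GL{m}{R}$, let $X$ consist of its first $r$ columns, and let $X_0$ be the top $r\times r$ block of $X$. Suppose that $J$ is a set of $r+e$ rows, disjoint from the first $r$, such that $X_J$ has a left inverse $Y$. To the first $r$ rows we add the combinations of the rows in $J$ given by the matrix $(I_r-X_0)Y$. This takes $r(r+e)$ additions and turns $X_0$ into $I_r$. We then clear the block below $I_r$ with $r(m-r)$ row additions, and the block to its right with $r(m-r)$ column additions. The result is $\diag(I_r,B')$ with $B'\in\GL{m-r}{R}$. We call this \emph{clearing the stripe}. Its cost is
\begin{equation}\label{stripe}
r(r+e)+2r(m-r)=m^2-(m-r)^2+re.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{reduction}]
As long as the unreduced block has size $m>K(d+1)$, we apply Proposition~\ref{pivot} to its first $r=\lfloor m/K\rfloor$ columns and then clear the stripe with $e=d$. By~\eqref{stripe}, such a round costs at most
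\[ m^2-(m-r)^2+(4K+2d)m.\]
Since $r\geqslant m/(2K)$, the successive values of $m$ sum to at most $2Kn$. So all the rounds together cost at most $n^2+2K(4K+2d)n$.

We are left with a block of size $m\leqslant\min\{n,K(d+1)\}$. Here we use Bass's stable range theorem~\cite{Bass}. It says that if $m\geqslant d+2$ and $a_1,\ldots,a_m$ generate the unit ideal, then so do $a_2+t_2a_1,\ldots,a_m+t_ma_1$ for suitable $t_i\in R$. We apply this to the first column, make its top entry $1$ with $m-1$ more additions, and clear the first row and column. This lowers $m$ by one with fewer than $4m$ additions. We therefore reach size $d+1$ at a further cost of at most $4K(d+1)n$. None of the positions used depends on the matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rings}]
We use the injective stability theorem of Bass and Vaserstein~\cite{Vas}: if $n\geqslant k\geqslant d+3$ and $B\in\GL{k}{R}$ satisfies $\diag(I_{n-k},B)\in\EL{n}{R}$, then $B\in\EL{k}{R}$. If $A\in\EL{n}{R}$, this applies to the middle factor in Theorem~\ref{reduction}. Hence
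\begin{equation}\label{stable}
w_n(R)\leqslant n^2+C(d+1)n+w_k(R)\qquad\text{for } n\geqslant k\geqslant d+3.
\end{equation}
This gives the upper bound in (b) whenever some $w_k(R)$ with $k\geqslant d+3$ is finite.

As a module over itself, $R$ has a finite filtration whose quotients have the form $R/\fp$ with $\fp$ prime. So if $R$ is infinite, then some $R/\fp$ is infinite. Let $\mathbb{F}$ be an algebraically closed field containing it. The Zariski closure of $\EL{n}{R/\fp}$ is a group containing $E_{ij}(\lambda)$ for all $\lambda\in\mathbb{F}$, so it is $\SL{n}{\mathbb{F}}$. This has dimension $n^2-1$, and so the values of the finitely many words of length less than $n^2-1$ are not dense in it. This completes the proof of (b).

Suppose now that $|R|=q$ is finite. Then $d=0$, and the middle factor in Theorem~\ref{reduction} costs at most $w_3(R)<\infty$. Apart from $O(n)$ additions, our procedure consists of $O(\log n)$ block operations, three in each round. In each of them, $a$ target rows receive combinations of $b$ other source rows, or the same is done with columns. Summing over the block operations, we have $\sum ab\leqslant n^2$ and $\sum(a+b)=O(n)$.

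We speed up each block operation by the striping idea of~\cite{AHM}. Put $s=\lfloor\log_q(n/\log n)\rfloor$. Single out one source $x$, and divide the other sources into groups of size at most $s$. For each group, let the row $x$ run through its original value plus every combination of that group, changing one coefficient at a time, and then restore it. This takes at most $q^s+s$ additions. Add $x$ to each target at the moment when it contains the combination which that target needs. After the last group, one more addition to each target corrects the coefficient of $x$. The block operation now costs at most
\[ (b/s+1)(a+q^s+s)+a.\]
The sum of these costs is at most $(1+o(1))n^2/\log_q n$.

For the lower bound, Christofides~\cite[Section~3]{Chr} shows that there are at most $n^n(8eqn)^k$ distinct products of at most $k$ matrices of the form $E_{ij}(\lambda)$. This part of his count uses only that there are at most $q$ multipliers and that additions involving disjoint pairs of rows commute, so it is valid over $R$. On the other hand $|\EL{n}{R}|\geqslant q^{n(n-1)}$, since the products of a lower and an upper unitriangular matrix are all distinct. So $w_n(R)\geqslant(1-o(1))n^2/\log_qn$, which proves (a).
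\end{proof}

\section{Proofs of Theorems~\ref{worst} and~\ref{typical}}

For $R=\Z$ we have $d=1$. If $A\in\SL{n}{\Z}$, the middle factor in Theorem~\ref{reduction} lies in a copy of $\SL{3}{\Z}$, so by~\eqref{CK} it is a product of at most $48$ elementary matrices. This proves the upper bound in Theorem~\ref{worst}. The lower bound follows from Theorem~\ref{typical}(a), so it remains to prove Theorem~\ref{typical}.

We use two known facts about lattice points~\cite{DRS,NS}. For fixed $n$, as $T\to\infty$ we have $|\Omega_T|\sim c_nT^{n^2-n}$ with $c_n>0$. Also, for every fixed $h$, the reduction modulo $h$ of a uniformly random element of $\Omega_T$ tends to the uniform distribution on $\SL{n}{\Z/h\Z}$.

\begin{proof}[Proof of Theorem~\ref{typical}(a)]
Put $D=n^2-1$. There are finitely many words of length $D$, and every $A$ with $\ell(A)\leqslant D$ is a value of one of them. So it is enough to show that for each such word $W$, the set $W(\Z^D)$ has proportion $0$.

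The $D$ matrices $V_i(t)=W(t)^{-1}\,\partial W/\partial t_i$ have entries in $\Z[t]$ and trace $0$. Let $f(t)$ be their determinant with respect to a basis of the lattice of integer matrices of trace $0$. All the $V_i(0)$ have zero diagonal, so $f(0)=0$. Thus $f$ is either zero or non-constant.

It follows that there is a set $\mathcal{P}$ of primes with $\sum_{p\in\mathcal{P}}1/p=\infty$, such that $f$ has at least $\tfrac12p^{D-1}$ zeros modulo each $p\in\mathcal{P}$. This is trivial if $f=0$. Otherwise take a number field over which $f$ has an absolutely irreducible factor. By the Lang--Weil estimate~\cite{LW}, all sufficiently large primes which split completely in this field have the required number of zeros. These primes have positive density by Chebotarev's theorem.

For $t,u\in\Z^D$ we have
\[ W(t+pu)\equiv W(t)\Big(I+p\sum_iu_iV_i(t)\Big)\pmod{p^2}.\]
So each residue class of $t$ modulo $p$ gives at most $p^D$ matrices modulo $p^2$, and at most $p^{D-1}$ if $p$ divides $f(t)$. Hence for $p\in\mathcal{P}$ the word takes at most $p^{2D}(1-\tfrac1{4p})$ values modulo $p^2$. But
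\[ |\SL{n}{\Z/p^2\Z}|=p^{2D}\prod_{i=2}^n(1-p^{-i})\geqslant p^{2D}(1-2p^{-2}).\]
So for large $p\in\mathcal{P}$, the values of $W$ make up at most a fraction $1-\tfrac1{5p}$ of this group. By the Chinese remainder theorem and equidistribution, the proportion of $W(\Z^D)$ is at most the product of these fractions over any finite set of large primes in $\mathcal{P}$. Such products can be made arbitrarily small.
\end{proof}

For part (b) we will replace Proposition~\ref{pivot} by just two additions. This is possible when two particular minors are coprime. To rule out large common prime factors we need a simple case of Ekedahl's sieve~\cite{Eke}, in which the coefficients may grow with $T$.

\begin{lemma}\label{sieve}
Fix positive integers $n,k,s,L,z$ with $s\neq k$. Let $M\colon\Z^n\to\Z^k$ be a surjective linear map with entries of absolute value at most $T^L$. Let $x_1,\ldots,x_s$ be independent uniformly random integer points of $[-T,T]^n$. Then the probability that the matrix $(Mx_1,\ldots,Mx_s)$ has rank less than $\min\{k,s\}$ modulo some prime $p>z$ is at most $4s/z+o(1)$ as $T\to\infty$, uniformly in $M$.
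\end{lemma}

\begin{proof}
We may assume that $T>z$ is an integer. First let $H$ be an integer matrix of fixed size, with entries of size $T^{O(1)}$, which has rank at least $2$ modulo every prime $p>z$. Let $x$ have independent uniform integer coordinates in $[-T,T]$. We claim that
\begin{equation}\label{gcd}
\Pr\big(Hx\equiv0 \bmod p \text{ for some prime } p>z\big)\leqslant 4/z+O(1/T).
\end{equation}
A prime $z<p\leqslant T$ contributes at most $(2/p)^2$, and these terms sum to at most $4/z$.

For the larger primes, note that a non-zero integer of size $T^{O(1)}$ has $O(1)$ prime factors exceeding $T$. Take two rows of $H$ which are independent over $\mathbb{Q}$, and a coordinate of $x$ whose coefficient $\gamma$ in the first row is non-zero. Each of the $O(1)$ primes $p>T$ dividing $\gamma$ contributes $O(1/T)$. Eliminating the chosen coordinate from the two rows gives a non-zero integer linear form $g$ in the other coordinates. Condition on these other coordinates. Except with probability $O(1/T)$ we have $g(x)\neq0$, and then only the $O(1)$ primes $p>T$ dividing $g(x)$ can occur. If such a prime does not divide $\gamma$, the first row vanishes modulo $p$ for at most two values of the chosen coordinate. This proves~\eqref{gcd}.

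Now expose the $x_i$ in turn. If $i<k$ and $Mx_1,\ldots,Mx_{i-1}$ are independent modulo every $p>z$, then the map
\[ x\mapsto Mx_1\wedge\cdots\wedge Mx_{i-1}\wedge Mx\]
has rank $k-i+1\geqslant2$ modulo every such prime, so~\eqref{gcd} applies to it. This settles the case $s<k$. If $s>k$, treat the first $k-1$ columns in this way. Then apply~\eqref{gcd} to the map which sends $(x_k,x_{k+1})$ to the two determinants $\det(Mx_1,\ldots,Mx_{k-1},Mx_j)$ with $j=k,k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{typical}(b)]
Let $m_0$ be a large constant depending only on $\alpha$. Let $z$ be a large integer, to be chosen in terms of $n$ and $\alpha$, and let $h$ be the product of the primes up to $z$. We reduce $A$ in rounds, for as long as the unreduced block has size $m>m_0$. In such a round put
\[ c=\lfloor m^{1/3}\rfloor \qquad\text{and}\qquad r=\lfloor (m-c^2-1)/2\rfloor.\]
Among the last $m-r$ rows, fix a set $F_0$ of $r-c$ rows, a further row $x$, and $c$ further disjoint sets of $c+1$ rows, which we call \emph{candidates}. There is room for these, because $r+c^2+1\leqslant m-r$.

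In each candidate distinguish two rows $a$ and $b$, and let $F$ consist of $F_0$ and the other $c-1$ rows of the candidate. Thus $|F|=r-1$. For a row $y$, let $\Delta(y)$ be the determinant formed by the first $r$ entries of the rows of $F$ and of $y$. The candidate is \emph{good} at a prime $p$ if $p$ does not divide both $\Delta(a)$ and $\Delta(b)$.

Choose the first candidate which is good at all primes $p\leqslant z$. If there is none, we stop and declare a \emph{small failure}. If the chosen candidate is not good at some prime $p>z$, we stop and declare a \emph{large failure}. Otherwise $\Delta(a)$ and $\Delta(b)$ are coprime. So the equation
\[ \Delta(x)+\lambda\Delta(a)+\mu\Delta(b)=1\]
has solutions, and every solution modulo $h$ lifts to a solution in integers. Take the lexicographically first solution modulo $h$ and a smallest lift of it, breaking ties by a fixed rule. Add $\lambda a+\mu b$ to $x$. The first $r$ entries of the rows in $F\cup\{x\}$ now form a matrix of determinant $1$, and we clear the stripe with $e=0$.

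By~\eqref{stripe}, the round costs $m^2-(m-r)^2+2$. The new size is $\tfrac m2(1+O(m^{-1/3}))$, and it is at least $m/2\geqslant 3$. The sizes decrease geometrically, so the product of the factors $1+O(m^{-1/3})$ is bounded, and there are at most $\log_2n+O(1)$ rounds. We finish by applying~\eqref{CK} to a block of size between $3$ and $m_0$. So if there is no failure, then
\[ \ell(A)\leqslant n^2+2\log_2n+C_\alpha.\]
It remains to show that each kind of failure has proportion at most $\alpha/2$.

We begin with small failures. Modulo $h$, all our choices depend only on $A$ modulo $h$. By equidistribution, it is enough to run the procedure on a uniformly random element of $\SL{n}{\Z/h\Z}$. The row additions of a round depend only on the first $r$ columns of the current block. Hence, given these columns, the next block is uniform in $\SL{m-r}{\Z/h\Z}$. So in every round which is reached, the first $r$ columns form a uniformly random matrix of rank $r$ modulo each $p\leqslant z$, independently for different primes.

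Replacing these by uniformly random $m\times r$ matrices changes probabilities by at most $\sum_pp^{r-m}=O(2^{-c})$. The rows of $F_0$ are then independent modulo every $p\leqslant z$, except with probability at most $\sum_pp^{-c}=O(2^{-c})$. Given such rows, the candidates are independent, and each is good at all $p\leqslant z$ with probability
\[ \prod_{p\leqslant z}\Big((1-p^{-2})\prod_{i=2}^{c}(1-p^{-i})\Big)\geqslant\frac1{\zeta(2)}\prod_{i\geqslant2}\frac1{\zeta(i)}>\frac14.\]
So a round of size $m$ ends in a small failure with probability $O((3/4)^{m^{1/3}})$, where the constant is absolute. The sum of this over all $m>m_0$ is at most $\alpha/2$ if $m_0$ is large enough. This choice of $m_0$ does not depend on $n$ or $z$.

We now consider large failures. Whether one occurs depends only on the matrix $X$ formed by the first $n-1$ columns of $A$, and the row additions of the procedure can be carried out on any $n\times(n-1)$ integer matrix. Suppose first that $X$ has independent uniform integer entries in $[-T,T]$.

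Consider a round which is reached, and condition on the columns used in the earlier rounds. The current stripe is $(Mx_1,\ldots,Mx_r)$, where the $x_i$ are unused columns of $X$, and $M$ consists of the last $m$ rows of the product of the earlier row additions. Every set of rows of $M$ defines a surjective map. Since $n$ and $h$ are fixed, the entries of $M$ have size $T^{O(1)}$.

If the stripe has rank $r-1$ on $F$ and rank $r$ on $F\cup\{a,b\}$ modulo $p$, then the candidate is good at $p$. We apply Lemma~\ref{sieve} to these two submatrices, for every candidate and every round. It shows that the number of $X$ which lead to a large failure is at most
\begin{equation}\label{large}
\big(O_n(1/z)+o(1)\big)\,T^{n^2-n}.
\end{equation}

To transfer this to $\Omega_T$, fix $0<\eta<1$ and let $\sigma(X)$ be the least singular value of $X$. If two matrices in $\Omega_T$ have the same $X$, then their last columns differ by $Xu$ for some $u\in\Z^{n-1}$. If $\sigma(X)\geqslant\eta T$, then $\|u\|\leqslant2/\eta$. So each such $X$ comes from at most $(5/\eta)^{n-1}$ elements of $\Omega_T$.

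It remains to count the $A\in\Omega_T$ with $\sigma(X)<\eta T$. Fix a neighbourhood $U$ of the identity in $\SL{n}{\mathbb{R}}$ whose elements have operator norm at most $2$, and such that the sets $UA$ with $A\in\SL{n}{\Z}$ are disjoint. The number we want is then at most a constant times the Haar measure of the set of matrices in $\SL{n}{\mathbb{R}}$ with norm at most $2T$ and $\sigma(X)\leqslant2\eta T$.

Put $v(X)=\det(X^{\mathsf T}X)^{1/2}$. Haar measure is $dX/v(X)$ times Lebesgue measure on the hyperplane of possible last columns. After rescaling, our number is therefore at most
\[ O_n\big(T^{n^2-n}\big)\int_{\|X\|\leqslant2,\ \sigma(X)\leqslant2\eta}\frac{dX}{v(X)}.\]
Now $v(X)$ is the product of the distances of the columns of $X$ from the spans of the preceding columns, and each of these spans has codimension at least $2$. So $1/v$ is integrable on bounded sets, and the integral tends to $0$ with $\eta$.

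We choose $\eta$ so that the matrices with $\sigma(X)<\eta T$ make up at most an $\alpha/4$ fraction of $\Omega_T$ for all large $T$. By~\eqref{large}, we can then choose $z$ so that the same is true of the remaining matrices with a large failure. Thus large failures have proportion at most $\alpha/2$, and Theorem~\ref{typical} follows.
\end{proof}

\end{document}
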